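\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Model-Free Output Feedback Stabilization\\ via Cauchy Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to stabilize an unknown linear system from rollouts is to run policy gradient (PG) steps on a discounted cost while raising the discount factor to one. Zhang, Chi, Wang and Ye proved that this method finds a stabilizing static output feedback policy with high probability, provided that the cost is bounded over approximately stationary policies. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters. The main observation is that the Lyapunov function of a policy remains a Lyapunov function for every nearby \emph{complex} policy. The cost is therefore bounded and holomorphic on a complex ball, and Cauchy's estimates supply all the derivative bounds that the analysis needs. The proof uses no gradient formula, no state covariance and no perturbation theory for Lyapunov operators. Its bound on the success probability is at least as good as the original one and does not depend on the run.
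\end{abstract}

\section{Introduction}
Policy gradient (PG) methods solve linear quadratic control problems without a model, but their standard guarantees require a stabilizing initial policy~\cite{fazel}. Discount methods remove this requirement~\cite{lamperski,perdomo,zhao}. The zero policy has finite cost under a small discount factor, and one alternates between improving the policy and increasing the discount factor until it reaches one.

For static output feedback (SOF), the cost lacks gradient dominance, and gradient descent is in general only known to approach stationary points~\cite{fatkhullin}. Zhang, Chi, Wang and Ye~\cite[Theorem 2]{source} showed that this suffices for stabilization when approximately stationary policies have bounded cost. Apart from a concentration inequality, their proof passes through thirteen lemmas. Two are quoted from~\cite{cohen,zhao}, and a third rests on the operator perturbation bounds of~\cite{fazel}. Much of the work goes into tracking how each factor of an explicit gradient formula varies with the policy. We know of no other proof of the theorem. This leads to the question of the present paper: \textit{Can the same guarantee, with the same constants, be read directly from one Lyapunov equation?} We show that it can, with the following contributions.

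$\bullet$ {\bf Regularity from One Inequality.} We prove a Lyapunov inequality on a complex ball of policies (Lemma~\ref{lem:complex}). Cauchy's estimates turn it into bounds on the gradient, the Hessian and the sensitivity of a single rollout (Lemma~\ref{lem:cauchy}). This replaces the strong stability lemma, the gradient formula, the five-part perturbation lemma and the gradient bound of~\cite[Lemmas 1--4]{source}, together with the results they import.

$\bullet$ {\bf A Complete Proof at Full Strength.} Theorem~\ref{thm:main} keeps every parameter of~\cite[Theorem 2]{source}. It follows from six short lemmas, all proved here. Beyond elementary real and complex analysis, we use only Hoeffding's inequality in its scalar and vector forms.

$\bullet$ {\bf Two By-Products.} The failure probability is bounded by a deterministic quantity. Also, the cubic cost bound used to tune the algorithm can be replaced by a linear one.

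The closest earlier work, and what we take from it, is as follows.

$\bullet$ {\bf Discount Methods.} The algorithm and the theorem are due to~\cite{source}, which builds on the discount annealing of~\cite{perdomo} and the explicit update rule of~\cite{zhao}. We keep the outline of~\cite{source}: accurate gradient estimates, inexact descent, and induction over discount factors. Lemma~\ref{lem:tail} is standard, and Lemma~\ref{lem:cost} reproves the cost estimate that~\cite{source} quotes from~\cite{zhao}. Lemma~\ref{lem:discount} is a Lyapunov comparison argument whose case $\zeta=1/2$ was given by Babazadeh~\cite[Theorem 2]{babazadeh} for a consensus problem. It replaces the estimates on spectral radii and matrix powers in~\cite{source}.

$\bullet$ {\bf Regularity of the Quadratic Cost.} The cost is known to be real analytic~\cite{bu}. Quantitative bounds are usually obtained from perturbation lemmas~\cite{fazel} or from a formula for the Hessian~\cite{bu,fatkhullin,nguyenle}. Both of our ingredients are classical: quadratic Lyapunov functions tolerate small perturbations, and Cauchy's estimates are a standard tool of analytic perturbation theory~\cite{kato}. We are not aware of an earlier PG analysis that combines them. The identity behind the gradient estimator was used for bandit optimization in~\cite{flaxman}.

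{\bf Notation.} We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Gradients and Hessians refer to the Frobenius inner product. For $P\succ0$ and $x\in\CC^n$, let $\|x\|_P^2=x^*Px$. The transpose $\top$ never conjugates. Horizons and sample sizes are positive integers.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
The setting is that of~\cite{source}. The system is
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\]
with unknown $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, where $\rho(A)\ge1$.

\begin{assumption}\label{ass:x0}
The random initial state satisfies $\E x_0=0$, $\E x_0x_0^\top=I$ and $\|x_0\|\le d$. In particular, $d^2\ge n\ge1$.
\end{assumption}

\begin{assumption}\label{ass:norms}
For known constants $\ell_1\ge\ell_0>0$ and $\psi,\varphi\ge1$, we have $\|B\|\le\psi$ and $\|C\|\le\varphi$, and the cost matrices satisfy $\ell_0I\preceq Q,R\preceq\ell_1I$.
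\end{assumption}

Both assumptions hold throughout. The existence of a stabilizing policy, which is also assumed in~\cite{source}, will not be used.

{\bf Objective:} Using rollout costs only, find a policy $u_t=-Ky_t$ with $\rho(A-BKC)<1$.

\subsection{The Discounted Cost and Its Regularity}
Let $A_K=A-BKC$ and $Q_K=Q+C^\top K^\top RKC$. For $\gamma>0$, let $x_t$ denote from now on the damped trajectory $x_{t+1}=\sqrt\gamma A_Kx_t$, and set
\begin{equation}\label{eq:cost}
J^\tau_{\gamma,x_0}(K)=\sum_{t=0}^{\tau-1}x_t^\top Q_Kx_t,\qquad
J^\tau_\gamma(K)=\E J^\tau_{\gamma,x_0}(K),\qquad
J_\gamma(K)=\lim_{\tau\to\infty}J^\tau_\gamma(K).
\end{equation}
The first quantity is the discounted cost of one rollout of length $\tau$. Since $Q_K\succ0$, the last is finite exactly on $\cS_\gamma=\{K\in\R^{m\times p}:\sqrt\gamma\rho(A_K)<1\}$. Let $\cS_\gamma(\nu)=\{K\in\cS_\gamma:J_\gamma(K)\le\nu\}$.

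For $K\in\cS_\gamma(\nu)$, the matrix $P=\sum_{t\ge0}\gamma^t(A_K^t)^\top Q_KA_K^t$ satisfies $J_\gamma(K)=\E\|x_0\|_P^2=\Tr P$, and hence
\begin{equation}\label{eq:lyap}
\gamma A_K^\top PA_K=P-Q_K,\qquad \ell_0I\preceq Q_K\preceq P\preceq\nu I.
\end{equation}
All our estimates on the system come from~\eqref{eq:lyap}.

The algorithm of~\cite{source} is tuned by the following functions of $\nu\ge\ell_0$, which for us are only definitions:
\begin{gather*}
\kappa=\sqrt{\nu/\ell_0}\ge1,\qquad D=\frac1{8\kappa^3\psi\varphi},\qquad G=16\kappa^9\ell_1\psi\varphi,\\
L=104\kappa^{10}\ell_1\psi^2\varphi^2\sqrt{\min\{m,p\}},\qquad
G^0=2\kappa^3\varphi(\ell_1+\psi\nu)\sqrt{\min\{m,p\}}.
\end{gather*}
We add $H=12\kappa^7\ell_1\psi\varphi$ and note that
\begin{equation}\label{eq:H}
2DH=3\kappa^4\ell_1,\qquad H=\frac{3G}{4\kappa^2}\le G,\qquad H\le LD.
\end{equation}
The next three lemmas are proved in Appendix~\ref{app:prelim}. The second is the key step.

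\begin{lemma}[Truncation]\label{lem:tail}
If $K\in\cS_\gamma(\nu)$, then $0\le J_\gamma(K)-J_\gamma^\tau(K)\le(1-\ell_0/\nu)^\tau J_\gamma(K)$.
\end{lemma}

\begin{lemma}[Complex Lyapunov Inequality]\label{lem:complex}
Let $\gamma\le1$ and $K\in\cS_\gamma(\nu)$, with $P$ as above. For all $x\in\CC^n$ and all $Z\in\CC^{m\times p}$ with $\|Z-K\|_F\le3D$,
\[
\gamma\|A_Zx\|_P^2+\frac{\ell_0}{3\kappa^2}\big(\|x\|^2+\|ZCx\|^2\big)\le\|x\|_P^2.
\]
\end{lemma}

\begin{lemma}[Derivative Bounds]\label{lem:cauchy}
Let $\gamma\le1$ and $K\in\cS_\gamma(\nu)$. If $K'$ is real and $\|K'-K\|_F\le D$, then $J_\gamma$ is finite and smooth near $K'$, and for all $\tau$ and $x_0$,
\[
\|\nabla J_\gamma(K')\|_F\le H,\qquad
\|\nabla^2J_\gamma(K')\|\le L,\qquad
\|\nabla J^\tau_{\gamma,x_0}(K')\|_F\le H\|x_0\|^2.
\]
\end{lemma}

\section{The Algorithm and Its Components}\label{sec:alg}
We now recall the three components of the algorithm of~\cite{source} and state what each achieves. Fix $\epsilon>0$ and $\zeta,\delta_0,\delta_1\in(0,1)$. Every estimate is computed from fresh independent samples. The lemmas of this section are proved in Appendix~\ref{app:alg}.

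\subsection{Gradient Estimation}
For $i=1,\dots,N^e$, draw an initial state $x_0^i$ and an independent $U_i$ uniform on the Frobenius unit sphere of $\R^{m\times p}$. The two-point estimator is
\begin{equation}\label{eq:estimator}
\widehat\nabla J_\gamma(K)=\frac{mp}{2rN^e}\sum_{i=1}^{N^e}
\Big(J^{\tau^e}_{\gamma,x_0^i}(K+rU_i)-J^{\tau^e}_{\gamma,x_0^i}(K-rU_i)\Big)U_i.
\end{equation}
Call an estimate \emph{accurate} if $\|\widehat\nabla J_\gamma(K)-\nabla J_\gamma(K)\|_F\le\epsilon/3$.

\begin{lemma}\label{lem:grad}
Let $\gamma\le1$ and $K\in\cS_\gamma(\nu)$, and suppose that
\begin{equation}\label{eq:gradpar}
\begin{gathered}
0<r\le\min\Big\{D,\frac\nu G,\frac{\epsilon}{9L}\Big\},\qquad
\tau^e\ge\frac{2\nu}{\ell_0}\log\frac{36d^2\nu^2mp}{r\epsilon\ell_0},\\
N^e\ge\frac{162(mpG)^2(d^2+1)^2}{\epsilon^2}\log\frac{15}{\delta_0}.
\end{gathered}
\end{equation}
Then the estimate~\eqref{eq:estimator} is accurate with probability at least $1-\delta_0\kappa^{-12}$.
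\end{lemma}

\subsection{Convergence of the PG Method}
For fixed $\gamma$, the PG method starts at $K^0$ and computes $\widehat g_j=\widehat\nabla J_\gamma(K^j)$ for $j=0,1,\dots$. It returns $K^j$ if $\|\widehat g_j\|_F\le2\epsilon/3$, and otherwise sets $K^{j+1}=K^j-\eta\widehat g_j$. Let
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac D{G^0+\epsilon},\frac1{2L}\Big\},\qquad
M(\nu)=\frac{9\nu}{\eta\epsilon^2},\qquad M_*=M(\ell_0).
\end{equation}
Since $\nu=\ell_0\kappa^2$, the function $M(\nu)$ is the maximum of two polynomials in $\kappa$, each with nonnegative coefficients and degree at most $12$. Therefore
\begin{equation}\label{eq:M}
M_*\le M(\nu)\le\kappa^{12}M_*.
\end{equation}

\begin{theorem}\label{thm:inner}
Let $\gamma\le1$ and $K^0\in\cS_\gamma(\nu)$, and choose the parameters by~\eqref{eq:gradpar} and~\eqref{eq:eta}. With probability at least $1-(M_*+1)\delta_0$, the PG method makes at most $M(\nu)$ updates and returns a policy $K\in\cS_\gamma(\nu)$ with $\|\nabla J_\gamma(K)\|_F\le\epsilon$.
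\end{theorem}

\begin{proof}
Suppose that $K^j\in\cS_\gamma(\nu)$ and that $\widehat g_j$ is accurate, and let $g_j=\nabla J_\gamma(K^j)$. If the method stops, then $\|g_j\|_F\le\epsilon$. Otherwise $\|\widehat g_j-g_j\|_F\le\frac12\|\widehat g_j\|_F$, so $\langle g_j,\widehat g_j\rangle\ge\frac12\|\widehat g_j\|_F^2$. By Lemma~\ref{lem:cauchy} and~\eqref{eq:H}, the step has length at most $\eta H+\eta\epsilon/3\le D/2+D/3$. The Hessian bound thus holds along the step, and Taylor's theorem gives
\[
J_\gamma(K^{j+1})-J_\gamma(K^j)
\le-\frac\eta2(1-L\eta)\|\widehat g_j\|_F^2
\le-\frac\eta4\|\widehat g_j\|_F^2\le-\frac{\eta\epsilon^2}9.
\]
Costs are nonnegative, so every iterate $K^j$ reached through accurate estimates satisfies $K^j\in\cS_\gamma(\nu)$ and $j\le M(\nu)$. By Lemma~\ref{lem:grad} and a union bound over the index of the first inaccurate estimate, the failure probability is at most $(M(\nu)+1)\delta_0\kappa^{-12}$. By~\eqref{eq:M}, this is at most $(M_*+1)\delta_0$.
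\end{proof}

\subsection{Updating the Discount Factor}
One bound controls both stability and cost when the discount factor grows.

\begin{lemma}\label{lem:discount}
Let $K\in\cS_\gamma(\nu)$ with $\nu>\ell_0$, and let $\gamma'=\big(1+\frac{\zeta\ell_0}{\nu-\ell_0}\big)\gamma$. Then $J_{\gamma'}(K)\le J_\gamma(K)/(1-\zeta)$.
\end{lemma}

The algorithm obtains a suitable $\nu$ by doubling the empirical cost $\widehat J^{\tau,N}_\gamma(K)=\frac1N\sum_{i=1}^NJ^\tau_{\gamma,x_0^i}(K)$.

\begin{lemma}\label{lem:cost}
Let $K\in\cS_\gamma(\nu)$, and suppose that
\begin{equation}\label{eq:costpar}
\tau\ge\frac{2\nu}{\ell_0}\log\frac{\nu d^2}{\ell_0},\qquad N\ge8d^4\log\frac2{\delta_1}.
\end{equation}
Then $J_\gamma(K)<2\widehat J^{\tau,N}_\gamma(K)<3J_\gamma(K)$ with probability at least $1-\delta_1$.
\end{lemma}

Algorithm~\ref{alg} is~\cite[Algorithm 2]{source} with the parameter rules of~\cite[Theorem 2]{source} written in.

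\begin{algorithm}[ht]
\caption{The discount method of~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\Require $K_0=0$, $0<\gamma_0<\rho(A)^{-2}$, $\nu_0=J_{\gamma_0}(0)$, and $N$ as in~\eqref{eq:costpar}.
\For{$k=0,1,\dots$}
\State Choose $r_k,\tau_k^e,N_k^e,\eta_k,\tau_k$ according to~\eqref{eq:gradpar}, \eqref{eq:eta} and~\eqref{eq:costpar} with $\nu=\nu_k$.
\State Run the PG method on $J_{\gamma_k}$ from $K_k$, and call its output $K_{k+1}$.
\State Compute $\widehat J_k=\widehat J^{\tau_k,N}_{\gamma_k}(K_{k+1})$.
\State Set $\gamma_{k+1}=\Big(1+\dfrac{\zeta\ell_0}{2\widehat J_k-\ell_0}\Big)\gamma_k$ and $\nu_{k+1}=\dfrac{8\widehat J_k^{\,3}}{(1-\zeta)\ell_0^2}$.
\State If $\gamma_{k+1}\ge1$, stop and return $K_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analysis}
We first prove the main theorem and then count the rollouts.

\subsection{Convergence Analysis}
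As in~\cite{source}, define
\[
\overline J=\sup\big\{J_\gamma(K):\ \gamma\in[\gamma_0,1],\ K\in\cS_\gamma,\ \|\nabla J_\gamma(K)\|_F\le\epsilon\big\}.
\]

\begin{theorem}\label{thm:main}
Suppose that $\overline J<\infty$, and let
\[
k'=\left\lceil\frac{\log(1/\gamma_0)}{\log\big(1+\zeta\ell_0/(3\overline J-\ell_0)\big)}\right\rceil.
\]
With probability at least $1-k'\delta_1-k'(M_*+1)\delta_0$, Algorithm~\ref{alg} returns a policy $K$ with $\rho(A-BKC)<1$ within $k'$ iterations, and iteration $k$ makes at most $M_k=9\nu_k/(\eta_k\epsilon^2)$ PG updates.
\end{theorem}

{\bf Comparison with the original statement.} The success probability in~\cite[Theorem 2]{source} is $1-k'\delta_1-\sum_{k=0}^{k'}(M_k+1)\delta_0$, where the $M_k$ depend on the run. Any valid cost bound $\nu_k$ is at least $\ell_0$, so $M_k\ge M_*$ by~\eqref{eq:M}. Theorem~\ref{thm:main} therefore implies the original bound, whichever values these $M_k$ take. We have rounded $k'$ up because~\cite{source} uses it as an iteration index. The restriction $\delta_0<e^{-2}/2$ made there is not needed.

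{\bf Finiteness of $\overline J$.} This is not an added hypothesis. If $\overline J=\infty$, then $k'=\infty$ and the original theorem makes no claim. Sufficient conditions for $\overline J<\infty$ are a separate matter, treated in~\cite[Section 4.1 and Appendix D]{source}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that iteration $k$ starts with
\begin{equation}\label{eq:invariant}
\gamma_0\le\gamma_k<1\qquad\text{and}\qquad K_k\in\cS_{\gamma_k}(\nu_k),
\end{equation}
as is the case for $k=0$. Call the iteration \emph{successful} if the conclusion of Theorem~\ref{thm:inner} holds in line~3 and that of Lemma~\ref{lem:cost} holds in line~4. Given the past, it fails with probability at most $(M_*+1)\delta_0+\delta_1$.

In a successful iteration, $\|\nabla J_{\gamma_k}(K_{k+1})\|_F\le\epsilon$. Hence $J_{\gamma_k}(K_{k+1})\le\overline J$, and
\[
\ell_0\le J_{\gamma_k}(K_{k+1})<2\widehat J_k<3\overline J.
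\]
Line~5 and Lemma~\ref{lem:discount}, applied with $\nu=2\widehat J_k$, now give
\begin{equation}\label{eq:step}
\gamma_{k+1}\ge\Big(1+\frac{\zeta\ell_0}{3\overline J-\ell_0}\Big)\gamma_k,\qquad
J_{\gamma_{k+1}}(K_{k+1})\le\frac{2\widehat J_k}{1-\zeta}\le\nu_{k+1}.
\end{equation}
If $\gamma_{k+1}<1$, then~\eqref{eq:invariant} holds for $k+1$. If $\gamma_{k+1}\ge1$, the algorithm returns $K_{k+1}$, which is stabilizing because $J_{\gamma_{k+1}}(K_{k+1})$ is finite. By the first inequality in~\eqref{eq:step}, this happens within $k'$ successful iterations. A union bound over the index $k<k'$ of the first unsuccessful iteration finishes the proof.
\end{proof}

\subsection{Sample Complexity}
On a successful run, $\nu_k\le\overline\nu=\max\{\nu_0,\,27\overline J^3/((1-\zeta)\ell_0^2)\}$. Take the smallest admissible sample sizes, and let $\overline N^e$ be the value of $N^e$ at $\nu=\overline\nu$. The number of rollouts is then at most
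\[
k'\Big(2\big(M(\overline\nu)+1\big)\overline N^e+N\Big),
\qquad\text{where}\quad k'\le1+\frac{3\overline J}{\zeta\ell_0}\log\frac1{\gamma_0}
\]
by $\log(1+s)\ge s/(1+s)$. Both $M(\overline\nu)$ and $\overline N^e$ are of order $\epsilon^{-2}$ for small $\epsilon$, which recovers the $\epsilon^{-4}$ bound of~\cite[Section 4.2]{source}.

The formula for $\nu_{k+1}$ was used only in the last inequality of~\eqref{eq:step}. Theorem~\ref{thm:main} therefore remains true with $\nu_{k+1}=2\widehat J_k/(1-\zeta)$, and this choice lowers $\overline\nu$ to $\max\{\nu_0,\,3\overline J/(1-\zeta)\}$.

\section{Conclusion}
We have derived the stabilization theorem of~\cite{source}, with its original parameters, from the Lyapunov equation of the current policy. The same matrix $P$ controls the truncation error, the increase of the discount factor, and the cost on a complex ball. Cauchy's estimates then make it unnecessary to compute any derivative. It would be interesting to try this approach for dynamic output feedback, where the derivative formulas are more involved.

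\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:tail}}
The difference $J_\gamma(K)-J^\tau_\gamma(K)$ equals $\E\|x_\tau\|_P^2$. By~\eqref{eq:lyap}, $Q_K\succeq(\ell_0/\nu)P$, and so $\|x_{t+1}\|_P^2\le(1-\ell_0/\nu)\|x_t\|_P^2$ for every $t$. \qed

\subsection{Proof of Lemma~\ref{lem:complex}}
We may assume that $\|x\|=1$. Consider the vector
\[
v(Z)=\big(\sqrt{\ell_0}\,ZCx,\ \sqrt\gamma\,P^{1/2}A_Zx\big)\in\CC^{m+n},
\]
and put $a=\|v(K)\|$ and $b=\|v(Z)-v(K)\|$. By~\eqref{eq:lyap}, Assumption~\ref{ass:norms} and $\gamma\le1$,
\[
a^2\le\|x\|_P^2-\ell_0\le\ell_0(\kappa^2-1),\qquad
b^2\le(\ell_0+\nu\psi^2)(3D\varphi)^2\le18\nu(D\psi\varphi)^2=\frac{9\ell_0}{32\kappa^4}.
\]
Using $2ab\le a^2/\kappa^2+\kappa^2b^2$ and $\kappa\ge1$, we obtain
\begin{align*}
\ell_0\|ZCx\|^2+\gamma\|A_Zx\|_P^2&\le(a+b)^2\le a^2+\frac{a^2}{\kappa^2}+2\kappa^2b^2\\
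&\le\big(\|x\|_P^2-\ell_0\big)+\Big(\ell_0-\frac{\ell_0}{\kappa^2}\Big)+\frac{9\ell_0}{16\kappa^2}
\le\|x\|_P^2-\frac{\ell_0}{3\kappa^2}.
\end{align*}
The claim follows because $\ell_0\ge\ell_0/(3\kappa^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:cauchy}}
The finite-horizon costs in~\eqref{eq:cost} are polynomials in the policy, so they make sense for complex $Z$. Let $\|Z-K\|_F\le3D$. Summing Lemma~\ref{lem:complex} along $x_{t+1}=\sqrt\gamma A_Zx_t$ gives, for every $s\ge0$,
\begin{equation}\label{eq:sum}
\sum_{t\ge s}|x_t^\top Q_Zx_t|\le\ell_1\sum_{t\ge s}\big(\|x_t\|^2+\|ZCx_t\|^2\big)\le\frac{3\kappa^2\ell_1}{\ell_0}\|x_s\|_P^2.
\end{equation}
The same lemma gives $\|x_s\|_P^2\le(1-\frac1{3\kappa^4})^s\|x_0\|_P^2$. Hence the polynomials $J_\gamma^\tau$ converge uniformly on this complex ball, and their limit extends $J_\gamma$ holomorphically to its interior. Taking $s=0$ in~\eqref{eq:sum} and using $\Tr P\le\nu$ and~\eqref{eq:H}, we get
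\[
|J_\gamma(Z)|\le2DH,\qquad |J^\tau_{\gamma,x_0}(Z)|\le2DH\|x_0\|^2.
\]
Let $U$ be real with $\|U\|_F=1$. The function $f(z)=J_\gamma(K'+zU)$ is holomorphic and bounded by $2DH$ on $|z|<2D$. Cauchy's estimates yield
\[
|f'(0)|\le\frac{2DH}{2D}=H,\qquad |f''(0)|\le\frac{2\cdot2DH}{(2D)^2}=\frac HD\le L.
\]
Since $U$ is arbitrary and the Hessian is symmetric, these are the first two bounds. The third follows in the same way from the bound on $J^\tau_{\gamma,x_0}$. \qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:grad}}
The estimator~\eqref{eq:estimator} is the average of $N^e$ independent copies of
\[
Y=\frac{mp}{2r}\Big(J^{\tau^e}_{\gamma,x_0}(K+rU)-J^{\tau^e}_{\gamma,x_0}(K-rU)\Big)U.
\]
Since $r\le D$, Lemma~\ref{lem:cauchy} applies on the ball of radius $r$ about $K$.

\noindent\textbf{Bias.} Let $V$ be uniform on the Frobenius unit ball. By the symmetry of $U$ and Lemma~\ref{lem:aux}(c),
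\[
\E Y=\frac{mp}r\E\big[J_\gamma^{\tau^e}(K+rU)U\big]
=\E\nabla J_\gamma(K+rV)-\frac{mp}r\E\big[(J_\gamma-J_\gamma^{\tau^e})(K+rU)\,U\big].
\]
We have $J_\gamma(K+rU)\le\nu+Hr\le2\nu$. The Hessian bound, Lemma~\ref{lem:tail} at level $2\nu$, and~\eqref{eq:gradpar} therefore give
\[
\|\E Y-\nabla J_\gamma(K)\|_F\le Lr+\frac{2\nu mp}re^{-\tau^e\ell_0/(2\nu)}
\le\frac\epsilon9+\frac{\epsilon\ell_0}{18d^2\nu}\le\frac\epsilon6.
\]

\noindent\textbf{Fluctuation.} Lemma~\ref{lem:cauchy} gives $\|Y\|_F\le mpd^2H$. By~\eqref{eq:H}, $\|Y-\E Y\|_F\le c$ with $c=3mpd^2G/(2\kappa^2)$. By Lemma~\ref{lem:aux}(b) and~\eqref{eq:gradpar}, the average is farther than $\epsilon/6$ from $\E Y$ with probability at most
\[
2\exp\Big(-\frac{N^e\epsilon^2}{72c^2}\Big)
=2\exp\Big(-\frac{N^e\epsilon^2\kappa^4}{162(mpG)^2d^4}\Big)
\le2\Big(\frac{\delta_0}{15}\Big)^{\kappa^4}\le\frac{\delta_0}{\kappa^{12}}.
\]
The last step uses $15^y\ge(y\log15)^3/6\ge2y^3$ with $y=\kappa^4\ge1$. \qed

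\subsection{Proof of Lemma~\ref{lem:discount}}
By~\eqref{eq:lyap}, $\gamma A_K^\top PA_K\preceq(\nu-\ell_0)I$, so $(\gamma'-\gamma)A_K^\top PA_K\preceq\zeta\ell_0I\preceq\zeta Q_K$. Adding the identity in~\eqref{eq:lyap} gives
\[
(1-\zeta)Q_K\preceq P-\gamma'A_K^\top PA_K.
\]
Sum this along $x_{t+1}=\sqrt{\gamma'}A_Kx_t$ and take expectations to get $(1-\zeta)J_{\gamma'}(K)\le\Tr P=J_\gamma(K)$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
Write $J$, $J^\tau$ and $\widehat J$ for $J_\gamma(K)$, $J^\tau_\gamma(K)$ and $\widehat J_\gamma^{\tau,N}(K)$. The rollout cost is a positive definite quadratic form in $x_0$ with trace $J^\tau$, so it lies in $[0,d^2J^\tau]$. By Lemma~\ref{lem:aux}(a), $|\widehat J-J^\tau|<J^\tau/4$ except with probability at most $2e^{-N/(8d^4)}\le\delta_1$.

It now suffices to show that $\frac23J\le J^\tau\le J$. By Lemma~\ref{lem:tail}, this holds if $q=(1-\kappa^{-2})^\tau\le1/3$. Recall that $\tau$ is a positive integer with $\tau\ge2\kappa^2\log\kappa^2$. If $\kappa^2\le3/2$, then $q\le1-\kappa^{-2}\le1/3$. If $3/2<\kappa^2<2$, then $\tau\ge3\log(3/2)>1$, so $q\le(1/2)^2$. If $\kappa^2\ge2$, then $q\le e^{-\tau/\kappa^2}\le\kappa^{-4}\le1/4$. \qed

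\section{Auxiliary Lemma}
For reference, we state the three standard facts used above.

\begin{lemma}\label{lem:aux}
Let $\overline X$ be the average of $N$ independent copies of $X$, and let $s,c>0$.
\begin{enumerate}
\item[(a)] If $X\in[0,c]$, then $\Pr(|\overline X-\E X|\ge s)\le2e^{-2Ns^2/c^2}$.
\item[(b)] If $X$ takes values in a Euclidean space and $\|X-\E X\|\le c$, then $\Pr(\|\overline X-\E X\|\ge s)\le2e^{-Ns^2/(2c^2)}$.
\item[(c)] Let $U$ and $V$ be uniform on the unit sphere and the unit ball of $\R^h$, respectively. If $f$ is continuously differentiable near the closed ball of radius $r$ about $z$, then $\frac hr\E[f(z+rU)U]=\E\nabla f(z+rV)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is~\cite[Theorem 2]{hoeffding}, and part (b) is the Hilbert space case of~\cite[Theorem 3.5]{pinelis}. Part (c) is the divergence theorem on a ball of radius $r$, whose ratio of surface area to volume is $h/r$; see also~\cite{flaxman}.
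\end{proof}

\end{document}
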